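# On the Word-Length Limits of Dynamic Mode Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Mode Decomposition (DMD) of dither-quantized data has a bias of order $\epsilon^2$, where $\epsilon$ is the quantization resolution. We ask how much of this bias is forced by the word length when the encoder may store any words it likes. For each point $\lambda$ of the unit circle, we find the exact exponent at which DMD eigenvalues of $N$-channel fixed-point data can approach $\lambda$. It is $N$ unless $\lambda$ is a root of unity. At a root of unity of degree $d$, it is $Nd/(d-N)$ for $d\ge N+2$, it is $N^2-1$ for $d=N+1$, and it is infinite for $d\le N$. We also characterize the least bias attainable for a given system. It is zero if the dictionary spans no Koopman eigenfunction, and generically $\epsilon^{2N/k+o(1)}$ if it spans $k$ independent ones. An explicit encoder attains these rates.

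## I. Introduction

DMD [2] and its extension to dictionaries of observables [3] estimate the Koopman operator by a least-squares fit between consecutive snapshots. Eigenvalues on the unit circle are of particular interest, since they describe sustained oscillations. Measurement noise pulls them inward and creates spurious damping [4].

Maity, Goswami and Narayanan [1] identified the corresponding effect for data stored in $b$-bit words. Under dither quantization with resolution $\epsilon\asymp2^{-b}$, DMD becomes, for large data, a ridge regression with penalty $\epsilon^2/12$. Later work treats quantized states [5] and controlled systems [6]. These analyses all fix the rounding rule, although [1] mentions that other rules might suit DMD better. Optimal memoryless quantizers for system identification were studied in [7].

We ask a question that precedes the choice of a rule: *which spectra can DMD return from $b$-bit data at all?* To our knowledge, no lower bound valid for all encoders was known, and $O(\epsilon^2)$ was the best bias guarantee for unmodified DMD.

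This paper makes three contributions. (1) Theorem 1 determines the exponent at which DMD eigenvalues of $b$-bit data can approach each point of the unit circle. (2) Theorem 2 expresses the least bias for a given system through a Diophantine property of its Koopman eigenfunctions. With the decoder of [1], the bounds match up to a constant number of bits. (3) Theorem 3 shows that the obstruction already appears in the DMD residual after $O(b)$ snapshots.

The closest mathematical results are qualitative. Borichev, Sodin and Weiss [8], following Szegő and Helson, show that a finitely valued stationary process with a spectral gap is periodic. We assume no gap and track the size of the alphabet. The crystallographic restriction says which affinely regular polygons fit in $\mathbb Z^2$ [9], and approximate embeddings are considered in [10]. At roots of unity, our problem is related to the approximation of subspaces by rational subspaces of bounded height [11], [12], but we must bound every vector of a basis. The exception at $d=N+1$ resembles a parity effect in the approximation of complex algebraic numbers [13].

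Section II collects background and Section III states the problem. Section IV contains the results, Section V gives examples, Section VI discusses their scope, and Section VII concludes. Proofs are in the Appendix.

*Notations:* $S$ is the shift, $Sz_t=z_{t+1}$, and $\langle z\rangle^2=\limsup_T\frac1T\sum_{t<T}|z_t|^2$. Positive constants $c,C$ may change from line to line. They may depend on $N$, $\lambda$, the source and the parameters $\gamma,\delta$, but never on $b$ or the stored data. Unless another limit is indicated, $o(1)$ refers to $b\to\infty$.

## II. Background

### A. Dynamic Mode Decomposition

Call a bounded sequence $y_t\in\mathbb R^N$ *regular* if the limits
$$G(y)=\lim_T\frac1T\sum_{t<T}y_ty_t^\top,\qquad G'(y)=\lim_T\frac1T\sum_{t<T}y_{t+1}y_t^\top$$
exist and $G(y)$ is invertible. Its DMD matrices then converge to
$$K(y)=G'(y)G(y)^{-1}.$$
By Cauchy–Schwarz, $G^{-1/2}KG^{1/2}$ is a contraction. Hence the eigenvalues lie in the closed unit disc, and those on the circle are semisimple. For $|\lambda|=1$ and $v\in\mathbb C^N$, expanding the square gives
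$$\langle(S-\lambda)v^\top y\rangle^2=2\operatorname{Re}\big[v^\top(I-\bar\lambda K(y))G(y)\bar v\big].\tag{1}$$

### B. Quantization

Let $\epsilon=2^{1-b}$, and let $\mathcal A_b=\{\epsilon j: j\in\mathbb Z,\ -2^{b-1}\le j<2^{b-1}\}$ be the signed $b$-bit alphabet.

A *fixed-point record* is any sequence with $y_t\in\mathcal A_b^N$. A *dithered record* is any sequence with $y_t+w_t\in\mathcal A_b^N$, where the $w_t$ are i.i.d. and uniform on $[-\epsilon/2,\epsilon/2]^N$. Dithered records are the possible outputs of a subtractive dither decoder [14], and statements about them hold for almost every $w$.

In [1], the stored word is the one nearest to $\varphi_t+w_t$, where $\varphi_t$ is the true snapshot. With $K=K(\varphi)$ and $G=G(\varphi)$, this gives
$$K(y)=KG\big(G+\tfrac{\epsilon^2}{12}I\big)^{-1}.\tag{2}$$

### C. Diophantine Approximation

We use Minkowski's two convex body theorems and the following results.

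**Mahler's transference theorem** [15, Ch. VIII]. If a symmetric convex body in $\mathbb R^N$ contains no nonzero integer point, then $N!$ times its polar body contains $N$ linearly independent integer points.

**Dirichlet's unit theorem.** Let $\sigma_1,\dots,\sigma_h$ be the embeddings of a totally real number field. For positive $a_j$ with product $1$, there is a unit $u$ with $|\sigma_ju|\asymp a_j$. The constants depend only on the field.

**Schmidt's theorem on Roth systems** [16, Ch. VI]. Let $\mathcal L:\mathbb R^n\to\mathbb R^k$, $k<n$, be linear with real algebraic coefficients. Suppose its rank on every $r$-dimensional rational subspace is at least $rk/n$. Then for each $\gamma>0$, $\|\mathcal Lx\|\ge c\|x\|^{1-n/k-\gamma}$ for all nonzero $x\in\mathbb Z^n$.

Under Schmidt's hypothesis, the body $\{\|x\|\le Q,\ \|\mathcal Lx\|\le Q^{1-n/k}\}$ has volume $\asymp1$ and first minimum at least $Q^{-o(1)}$ as $Q\to\infty$. Minkowski's second theorem then gives $n$ independent integer vectors with
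$$\|x\|\le Q^{1+o(1)},\qquad\|\mathcal Lx\|\le Q^{1-n/k+o(1)}.\tag{3}$$
This conclusion also holds, trivially, for $k=n$.

## III. Problem Statement

We keep the decoder and the DMD algorithm fixed and leave the encoder unrestricted. It may be randomized or noncausal, and it may know the system and the dither.

Let $\Sigma_b$ be the set of all eigenvalues of $K(y)$, as $y$ ranges over regular fixed-point records. Define $\Sigma_b^w$ in the same way for dithered records. The first problem is to find the distance from a point of the unit circle to these sets.

The second problem concerns a given source $\varphi_t=\varphi(x_t)$, where $x_{t+1}=f(x_t)$ and $\varphi$ is a dictionary of $N$ real observables.

**Assumption 1.** *The source is regular and $\|\varphi_t\|_\infty\le\frac12$. A tolerance $0<\delta\le\frac14$ is fixed with $G(\varphi)\succeq4\delta^2I$.*

Write $K=K(\varphi)$ and $G=G(\varphi)$. The *least bias* is
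$$\Delta_b=\inf\big\{\|K(y)-K\|:\ \textstyle\sup_t\|y_t-\varphi_t\|\le\delta\big\},$$
where $y$ ranges over regular fixed-point records. Its dithered counterpart is $\Delta_b^w$.

## IV. DMD with Arbitrarily Quantized Data

### A. Attainable Eigenvalues

If $\lambda$ is a root of unity, let $d(\lambda)$ be its degree over $\mathbb Q$, which is Euler's totient of its order. Otherwise put $d(\lambda)=\infty$. For $d=d(\lambda)>N$, define
$$\alpha=\begin{cases}N^2-1,&d=N+1,\\[2pt] \dfrac{Nd}{d-N},&N+2\le d<\infty,\\[6pt] N,&d=\infty.\end{cases}$$

**Theorem 1.** *Let $N\ge2$ and $|\lambda|=1$.*

*(a) If $d(\lambda)\le N$, then $\lambda\in\Sigma_b$ for all large $b$. Otherwise,*
$$\operatorname{dist}(\lambda,\Sigma_b)=\epsilon^{\alpha+o(1)}.$$

*(b) If $\lambda\ne\pm1$, then $\operatorname{dist}(\lambda,\Sigma_b^w)=\epsilon^{N+o(1)}$.*

*Proof.* See Appendix B.

For a planar rotation through an irrational multiple of $\pi$, no encoder can therefore improve the exponent $2$ in (2). With more channels, the limit is set by the total number $Nb$ of bits per snapshot. Part (b) shows that subtractive dither removes the special status of rational frequencies.

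**Remark 1.** The case $d=\infty$ needs no Diophantine condition. It includes Liouville angles and algebraic numbers such as $(3+4i)/5$.

**Remark 2.** The lower bound in (a) uses only that an eigenvalue is a Rayleigh quotient of $S$ at some $v^\top y$. It thus covers reduced-order DMD. It also covers symmetric mid-point levels, which lie in $\mathcal A_{b+1}$.

### B. The Least Bias for a Given System

Let $V\subseteq\mathbb R^N$ be spanned by the real and imaginary parts of the left eigenvectors of $K$ with unimodular eigenvalues. By (1), $k=\dim V$ counts the independent combinations of observables that evolve, in mean square, as Koopman eigenfunctions. For $k\ge1$ and $0<\tau\le1$, put
$$\mu(\tau)=\min\{\|m\|:m\in\mathbb Z^N\setminus\{0\},\ \operatorname{dist}(m,V)\le\tau\},\qquad\Gamma(\tau)=\Big(\frac{\tau}{\mu(\tau)}\Big)^2.$$

**Theorem 2.** *Let Assumption 1 hold and fix $\gamma\in(0,1]$. There is a $C$ such that, for all large $b$:*

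*(a) If $k=0$, then $\Delta_b=\Delta_b^w=0$. Zero bias is attained with $\|y_t-\varphi_t\|\le C\epsilon$.*

*(b) If $k\ge1$, then $\Gamma(\epsilon/C)\le\Delta_b^w\le\Gamma(C\epsilon)$.*

*(c) If $k\ge1$, then $\Delta_b\le\Gamma(C\epsilon)$. If also no eigenvalue of $K$ is a root of unity, then $\Delta_b\ge\Gamma(\epsilon^{1+\gamma})$.*

**Corollary 1.** *For every $V$ with $k\ge1$, $c\epsilon^{2N/k}\le\Delta_b^w\le C\epsilon^2$. For almost every $V$, $\Delta_b^w=\epsilon^{2N/k+o(1)}$. If $V$ contains a nonzero integer vector, then $\Delta_b^w\asymp\epsilon^2$. The same statements hold for $\Delta_b$, up to factors $\epsilon^{o(1)}$, when no eigenvalue of $K$ is a root of unity.*

*Proof.* See Appendix C for both statements.

A single encoder gives all these upper bounds. Let $\Pi$ be the spectral projection of $K$ for its unimodular eigenvalues, and put $F=K(I-\Pi)$. Let $B$ be $\epsilon$ times a nonsingular integer matrix, chosen in Appendix C so that $\Pi B$ is small.

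Write $x\in\mathbb R$ as $n+\theta$ with $n\in\mathbb Z$ and $|\theta|\le\frac12$. Let $\mathcal R(x)$ equal $n\pm1$ with probabilities $\frac12(\frac12\pm\theta)^2$, and $n$ otherwise. Then $\mathcal R(x)$ has mean $x$ and variance $\frac14$. On vectors, $\mathcal R$ acts independently on each coordinate.

With $e_{-1}=0$ and vectors $s_t$ of independent fair signs, set
$$\begin{aligned}a_t&=\varphi_t+Fe_{t-1}+(\Pi-\tfrac12I)Bs_t,\\ y_t&=B\,\mathcal R\big(B^{-1}(a_t+w_t)\big)-w_t,\qquad e_t=y_t-\varphi_t.\end{aligned}\tag{4}$$
For fixed-point records, take $w_t=0$.

The feedback gives the error the same DMD matrix as the damped part of the source. The matrix $B$ keeps the error away from the undamped part, and the signs decorrelate the two parts.

**Remark 3.** The rule $\mathcal R$ is triangular dither [14], and rounding in an adapted lattice basis goes back to Babai [17]. Noise shaping is known to concentrate the bits of $N$ measurements on a $k$-dimensional signal [18]. What (4) adds is the cancellation of the remaining terms of the DMD bias.

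### C. Finite Data Regime

Let $Y=[y_0\ \cdots\ y_{T-1}]$ and $Y'=[y_1\ \cdots\ y_T]$. The next bound needs neither regularity nor a rank condition.

**Theorem 3.** *Let $N\ge2$, $|\lambda|=1$, $d(\lambda)>N$ and $\gamma>0$. There is a $C$ such that, for $b\ge C$ and $T\ge Cb$, every fixed-point record and every $v\in\mathbb C^N$ satisfy*
$$\|v^\top(Y'-\lambda Y)\|^2\ge\epsilon^{\alpha+\gamma}\,\|v^\top Y\|^2.$$

*Proof.* See Appendix D.

The ratio of these two norms is the residual used to certify Koopman eigenpairs in [19]. By Theorem 1 and (1), the exponent is optimal.

A length proportional to $b$ is necessary in general. For $\lambda=(3+4i)/5$, the snapshots $y_t=\epsilon5^T\lambda^t\in\mathbb C=\mathbb R^2$, $t\le T$, have zero residual. They are valid words whenever $5^T<2^{b-1}$.

## V. Examples

### A. Periodic Oscillations

The table lists $\alpha$, with $\infty$ meaning that $\lambda$ is attained exactly.

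| Order of $\lambda$ | $N=2$ | $N=3$ | $N=4$ | $N=5$ | $N=6$ |
|---|---|---|---|---|---|
| 3, 4, 6 | ∞ | ∞ | ∞ | ∞ | ∞ |
| 5, 8, 10, 12 | 4 | 8 | ∞ | ∞ | ∞ |
| 7, 9, 14, 18 | 3 | 6 | 12 | 24 | ∞ |
| infinite | 2 | 3 | 4 | 5 | 6 |

For $\lambda=e^{i\pi/4}$, let $y_t/\epsilon$ run around the octagon $(m,0),(n,n),(0,m),(-n,n),\dots$. One DMD eigenvalue is
$$\tilde\lambda=\lambda\,\frac{2\sqrt2\,mn}{m^2+2n^2}.$$
Eight bits allow $(m,n)=(99,70)$, which gives $1-|\tilde\lambda|^2=19601^{-2}\approx2.6\times10^{-9}$. For the circle of radius $99\epsilon$, formula (2) gives about $3.4\times10^{-5}$.

### B. Mixing Dynamics

Take bounded, linearly independent, zero-mean observables along a typical trajectory of a weakly mixing system. Then $k=0$. The encoder (4) with $B=\epsilon I$ makes ordinary DMD converge exactly to the unquantized matrix.

### C. One Oscillation Seen by Many Sensors

Suppose $k=2$. After almost any invertible mixing of the sensors, rescaled to fit the range, the least dithered bias is $\epsilon^{N+o(1)}$. In modal coordinates, $V$ contains a coordinate vector and the least dithered bias has order $\epsilon^2$. Passing to modal coordinates before quantizing thus gives the worst possible exponent.

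## VI. Discussions

### A. Changing the Estimator

The negative regularization proposed in [1] removes the large-data bias by modifying DMD. Theorems 1 and 2 concern unmodified DMD, so there is no conflict. Theorem 3 is a property of the data, and it limits the residual at $\lambda$ however the candidate eigenfunction is computed.

### B. Limitations

The encoder (4) needs $K$. It suits the storage of data that are first available at high precision. When $0<k<N$, it may use the full tolerance $\delta$ in the damped directions.

The $o(1)$ terms are not uniform in $\lambda$, and those coming from Schmidt's theorem are ineffective.

Roots of unity must be excluded from the lower bound in Theorem 2(c), since a planar quarter-turn has $\Delta_b=0$. We have not determined $\Delta_b$ for every source with such eigenvalues.

## VII. Conclusions

A finite word length restricts the DMD spectrum however the words are chosen. We found the exponent of this restriction at every point of the unit circle. For a given system, the unavoidable bias comes entirely from the Koopman eigenfunctions spanned by the dictionary, and a suitable encoder removes the rest of the ridge effect.

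## Appendix

### A. Technical lemmas

**Lemma 1.** *Let $a_1,\dots,a_N$ be vectors of norm at most $R$ in a Euclidean space. Let $\Psi$ be a plane in their span $W$, and let $0<\eta\le1$. Some nonzero vector in their integer span has the form $u+s$, where*
$$u\in\Psi,\qquad\|u\|\le CR\eta^{2/N-1},\qquad\|s\|\le CR\eta^{2/N},$$
*and $C$ depends only on $N$.*

*Proof.* Choose a basis of $W$ among the $a_i$, of size $r\le N$. Its lattice has covolume at most $R^r$. The stated inequalities, with $s\in W\cap\Psi^\perp$, define a symmetric convex body of volume at least $c_N(CR)^r\eta^{2r/N-2}\ge c_N(CR)^r$. For large $C$, Minkowski's first theorem applies. ∎

The next lemma is what makes Diophantine conditions on $\lambda$ unnecessary. Its first step is the pigeonhole argument of Thue and Pisot; see [20, Ch. I].

**Lemma 2.** *Let $p$ be a real monic polynomial of degree $n\ge1$, none of whose roots is zero or a root of unity. Let $\gamma>0$. There is a $C$ with the following property. If $Z\ge C$, $L\ge C\log Z$, and integers $z_0,\dots,z_L$ satisfy*
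$$|z_t|\le Z\quad(t\le L),\qquad|p(S)z_t|\le Z^{-\gamma}\quad(t\le L-n),$$
*then all $z_t$ vanish.*

*Proof. Step 1: an exact recurrence.* Fix $D$ with $\frac\gamma2(\frac{D+1}n-1)\ge2$, and let $A=\lfloor Z^{\gamma/2}\rfloor$. There are $(A+1)^{D+1}$ polynomials of degree at most $D$ with coefficients in $\{0,\dots,A\}$. Their remainders modulo $p$ lie in a cube of side $O(A)$ in $\mathbb R^n$. Two remainders therefore differ by $O(A^{1-(D+1)/n})=O(Z^{-2})$.

Subtract these two polynomials and divide by the content. This gives a primitive $P\in\mathbb Z[x]$ of degree at most $D$ with
$$P=pQ+R,\qquad\|Q\|=O(A),\qquad\|R\|=O(Z^{-2}).$$
The integer $P(S)z_t$ is $O(Z^{-\gamma/2}+Z^{-1})$, so it vanishes wherever it is defined.

*Step 2: reduction modulo 3.* Let $\ell=(3^D)!$ and $E=x^{2\ell}-x^\ell$. Since $P$ is primitive, the ring $\mathbb Z[x]/(3,P)$ has at most $3^D$ elements, so $x^\ell$ is idempotent in it. Hence $E=PU+3W$ with $U,W\in\mathbb Z[x]$, and we may take $\deg W\le2\ell+D$.

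Put $J=\lfloor\log_{3/2}Z\rfloor+1$ and $L_1=J(2\ell+D)$. Then $E^J-3^JW^J$ is a multiple of $P$ of degree at most $L_1$. For $t\le L-L_1$, the integer $E(S)^Jz_t$ is thus divisible by $3^J$. Its modulus is at most $2^JZ<3^J$, so it is zero.

*Step 3: conclusion.* We may assume $J\ge D$. Since $\deg P\le D$, the polynomial $\gcd(P,E^J)$ divides $E^D$. Thus $E^D=PU'+E^JW'$ in $\mathbb Q[x]$ with $\deg W'<D$. It follows that $E(S)^Dz_t=0$ for $t\le L-L_1-D$.

By hypothesis, $p$ and $E^D$ are coprime. Write $1=E^DU''+pW''$ with $\deg U''<n$; these polynomials do not depend on $Z$. If $L\ge L_1+D+2n$, we obtain $z_t=O(Z^{-\gamma})$, and hence $z_t=0$, for $t<n$. As $p$ is monic and $Z^{-\gamma}<1$, the remaining terms vanish by induction. ∎

**Lemma 3.** *Let $p$ be a real monic polynomial. Almost surely, every dithered record and every nonzero $m\in\mathbb Z^N$ satisfy $\langle p(S)m^\top y\rangle\ge\epsilon/\sqrt{2\pi e}$.*

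*Proof.* This is a counting form of the usual entropy bound on prediction error. Fix $m$, and let $n=\deg p$. The numbers $z_t=m^\top y_t/\epsilon$ are bounded by $Z=2\|m\|_1/\epsilon$. They lie in $\mathbb Z-m^\top w_t/\epsilon$, and these shifts are independent and uniform modulo $1$.

The expected number of points of the shifted lattice in a Borel subset of $\mathbb R^{T+n}$ equals the volume of that subset. Consider the set
$$|z_0|,\dots,|z_{n-1}|\le Z,\qquad\sum_{t<T}|p(S)z_t|^2\le Ts^2.$$
Since $p$ is monic, a linear map of determinant one takes it to a cube times a ball of radius $s\sqrt T$. Its volume is at most $(2Z)^n(2\pi es^2)^{T/2}$, which is summable in $T$ when $2\pi es^2<1$. Apply Borel–Cantelli for each $m$ and each such rational $s$. ∎

Now let $\lambda$ be a root of unity of degree $d=2h>N\ge2$. Put $\mathbb L=\mathbb Q(\lambda)$ and $\mathbb F=\mathbb L\cap\mathbb R$. The ring of integers of $\mathbb F$ is $\mathcal O=\mathbb Z[\lambda+\bar\lambda]$, and $\mathbb Z[\lambda]=\mathcal O\oplus\lambda\mathcal O$.

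Embed $\mathbb L$ in $\mathbb C^h$ by pairwise nonconjugate embeddings $\sigma_1=\mathrm{id},\dots,\sigma_h$. Then $\mathbb Z[\lambda]$ is a lattice, and each of its nonzero elements satisfies
$$\prod_j|\sigma_j\xi|\ge1.\tag{5}$$
Call a real subspace of $\mathbb C^h$ *$\eta$-aligned* if every unit vector of $\mathbb C\times\{0\}^{h-1}$ is within $\eta$ of it.

**Lemma 4.** *(i) If $\xi_1,\dots,\xi_N\in\mathbb Z[\lambda]$ have norm at most $H\ge1$ and an $\eta$-aligned real span, then $\eta^2\ge cH^{-\alpha}$.*

*(ii) As $H\to\infty$, there are $N$ linearly independent such elements with $\eta^2\le H^{-\alpha+o(1)}$.*

*Proof of (i).* We may assume $0<\eta\le\frac12$. Apply Lemma 1, taking for $\Psi$ the orthogonal projection of $\mathbb C\times\{0\}$ onto the span. It gives a nonzero $\xi\in\mathbb Z[\lambda]$ with $|\sigma_1\xi|\le CH\eta^{2/N-1}$ and $|\sigma_j\xi|\le CH\eta^{2/N}$ for $j\ge2$. By (5), $H^h\eta^{d/N-1}\ge c$, that is,
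$$\eta^2\ge cH^{-Nd/(d-N)}.\tag{6}$$

It remains to treat $d=N+1$. If the $\xi_i$ are dependent, (6) with $N-1$ in place of $N$ gives the stronger bound $cH^{-(N^2-1)/2}$. So suppose they are independent.

Define a nondegenerate $\mathbb F$-bilinear form on $\mathbb L$ by $[x+\lambda y,x'+\lambda y']=xy'-yx'$. Its trace from $\mathbb F$ to $\mathbb Q$ is
$$\operatorname{Tr}[a,\xi]=\sum_j\frac{\operatorname{Im}(\overline{\sigma_ja}\,\sigma_j\xi)}{\operatorname{Im}\sigma_j\lambda}.$$
Cramer's rule gives a nonzero $a\in\mathbb Z[\lambda]$ with $\|a\|\le CH^{2h-1}$ and $\operatorname{Tr}[a,\xi_i]=0$ for all $i$. Alignment implies $|\sigma_1a|\le C\eta\|a\|$. The geometric mean $X$ of the $|\sigma_ja|$ therefore satisfies
$$X^h\le C\eta H^{h(2h-1)}.$$

Choose a unit $u\in\mathcal O$ with $|\sigma_ju|\asymp|\sigma_ja|/X$. Then $|\sigma_1u|\le C\eta\|u\|$ and $\|a/u\|\le CX$. The elements $g_i=[a/u,\xi_i]\in\mathcal O$ have norm at most $CXH$ and satisfy $\operatorname{Tr}(ug_i)=0$.

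The kernel of $[a/u,\cdot]$ has dimension $h$ over $\mathbb Q$, so $h-1$ of the $g_i$ are independent. Cramer's rule now gives a nonzero rational multiple $u'\in\mathcal O$ of $u$ with $\|u'\|\le C(XH)^{h-1}$. Applying (5) to $u'$ yields
$$1\le C\eta(XH)^{h(h-1)}\le C\eta^hH^{2h^2(h-1)}.$$
Thus $\eta^2\ge cH^{-4h(h-1)}$, and $4h(h-1)=N^2-1$.

*Proof of (ii).* For large $\rho$, choose a unit $u\in\mathcal O$ with $|\sigma_1u|\asymp\rho^{h-1}$ and $|\sigma_ju|\asymp\rho^{-1}$ for $j\ge2$.

*Case $d\ge N+2$.* We first find an $N$-dimensional rational subspace $M\subset\mathbb L$ that meets every $\xi\mathbb F$ in dimension at most $N/2$.

For $\xi\neq0$, the real span of $\xi\mathbb F$ is a product of $h$ real lines, and such products form an $h$-parameter family. Put $n=\lfloor N/2\rfloor$. The real $N$-subspaces meeting a given product in dimension at least $n+1$ have codimension $(n+1)(h-N+n+1)$ in the Grassmannian. This exceeds $h$ by $n(h-n)+1$ for even $N$, and by $n(h-n-1)$ for odd $N$. Both numbers are positive. The union over the family is therefore a nowhere dense semialgebraic set. Rational subspaces are dense, so $M$ exists.

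On a nonzero rational subspace of $M$, the map $\sigma_1$ has real rank one only if that subspace lies in some $\xi\mathbb F$. Otherwise it has rank two. Schmidt's hypothesis therefore holds for $\sigma_1$ on the lattice $M\cap\mathbb Z[\lambda]$.

Apply (3) with $Q=\rho^{d/N}$, and multiply the resulting $N$ elements by $u$. The products have norm at most $\rho^{d/N-1+o(1)}$ and span $uM$. Every $\zeta\in\mathbb C$ is the first coordinate of a vector of norm at most $C|\zeta|$ in the real span of $M$. Hence the real span of $uM$ is $C\rho^{-h}$-aligned. Taking $\rho=H^{N/(d-N)-o(1)}$ proves the claim.

*Case $d=N+1$.* Fix an $(h-1)$-dimensional rational subspace $M\subset\mathbb F$ containing $1$. The real form $\sigma_1$ is injective on $M$, so (3) applies with one form in $h-1$ variables. Taking $Q=\rho^{h/(h-1)}$ gives a basis $g_i\in\mathcal O$ of $M$ with
$$\|ug_i\|\le A^{2+o(1)},\qquad A=\lceil\rho^{1/(2h-2)}\rceil.$$
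Division with remainder in an integral basis gives $ug_i=y_i-Ax_i$, where $x_i,y_i\in\mathcal O$ have norm at most $A^{1+o(1)}$.

Take the $h-1$ elements
$$x_i+\lambda y_i=x_i(1+A\lambda)+\lambda ug_i,$$
together with $1+A\lambda$ times each element of a fixed basis of $\mathcal O$. These $N$ elements have norm at most $A^{1+o(1)}$ and form a basis of $(1+A\lambda)\mathbb F\oplus\lambda uM$.

Their real span contains the line through $\sigma_j(1+A\lambda)$ in the $j$-th factor of $\mathbb C^h$, for each $j$. It also contains the component of $\lambda u$ orthogonal to all these lines. The $j$-th coordinate of that component has modulus
$$\frac{|\sigma_ju|\,|\operatorname{Im}\sigma_j\lambda|}{|1+A\sigma_j\lambda|}\asymp\frac{|\sigma_ju|}{A}.$$
The span is therefore $C\rho^{-h}$-aligned. Taking $\rho=H^{2h-2-o(1)}$ gives $\eta^2\le H^{-4h(h-1)+o(1)}$. ∎

### B. Proof of Theorem 1

We use Theorems 2 and 3 and Corollary 1, whose proofs do not depend on Theorem 1.

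**Lower bounds.** Let $v^\top K(y)=\tilde\lambda v^\top$, and normalize $\psi=v^\top y$ so that $\langle\psi\rangle=1$. By (1),
$$\langle(S-\lambda)\psi\rangle^2=2\big(1-\operatorname{Re}(\bar\lambda\tilde\lambda)\big)\le2|\lambda-\tilde\lambda|.$$
For fixed-point records, letting $T\to\infty$ in Theorem 3 gives the lower bound in (a).

For dithered records, suppose $2|\lambda-\tilde\lambda|\le\eta^2$ with $\eta>0$ small. The time average $\kappa$ of $\psi_t^2$ satisfies $|(1-\lambda^2)\kappa|\le2\eta$, because $(1-\lambda^2)\kappa$ is the average of $(\psi_{t+1}-\lambda\psi_t)(\psi_{t+1}+\lambda\psi_t)$. Since $\lambda^2\ne1$, it follows that $\langle\operatorname{Re}\zeta\psi\rangle\ge|\zeta|/2$ for all $\zeta\in\mathbb C$.

Apply Lemma 1 to the $N$ channels of $y$, with the time-average inner product and $\Psi=\{\operatorname{Re}\zeta\psi:\zeta\in\mathbb C\}$. For $p=(x-\lambda)(x-\bar\lambda)$, it gives a nonzero $m\in\mathbb Z^N$ with $\langle p(S)m^\top y\rangle\le C\eta^{2/N}$. Lemma 3 then forces $\eta^2\ge c\epsilon^N$.

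**Upper bound with exponent $N$.** For $\lambda\ne\pm1$, take $\varphi_t=M(\operatorname{Re}\lambda^t,\operatorname{Im}\lambda^t,s_t)^\top$. Here $M$ is invertible and $s_t$ is a typical realization of $N-2$ independent fair sign sequences. The eigenvalue $\lambda$ of $K(\varphi)$ is simple, and $k=2$.

By choosing $M$, we can make $V$ any plane while satisfying Assumption 1. Theorem 2 and the estimate of $\Gamma$ for almost every $V$ in Appendix C give records of both kinds with $\|K(y)-K\|\le\epsilon^{N-o(1)}$. A simple eigenvalue is locally Lipschitz in the matrix. This completes (b) and the case $d=\infty$ of (a).

**Upper bound for $N<d<\infty$.** Take the $\xi_i$ of Lemma 4(ii) with $H=2^{b-2}/d$, and put
$$y_t^i=\epsilon\operatorname{Tr}_{\mathbb L/\mathbb Q}(\xi_i\lambda^t).$$
This is a periodic fixed-point record.

The map $\xi\mapsto\big(2\operatorname{Re}\sum_j\xi^{(j)}(\sigma_j\lambda)^t\big)_t$ is a multiple of an isometry from $\mathbb C^h$ onto a space of sequences with the time-average inner product. Hence the record is regular. On the complexification of this space, $S$ is unitary, and its eigenvalues are the conjugates of $\lambda$, each simple.

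Let $W$ be the complex span of the channels. Then $K(y)^\top$ represents the compression of $S$ to $W$. The unit eigenvector $\omega=(\lambda^t)_t$ is within $O(\eta)$ of $W$. Let $g$ be its normalized projection onto $W$. In the decomposition of $W$ into $\mathbb Cg$ and its orthogonal complement, the blocks of the compression satisfy
$$A_{11}=\lambda+O(\eta^2),\qquad A_{12},A_{21}=O(\eta).$$
Vectors of $W$ orthogonal to $g$ are orthogonal to $\omega$. The numerical range of $A_{22}$ therefore lies in the convex hull of the other conjugates of $\lambda$. Thus $\|(A_{22}-z)^{-1}\|\le C$ on a fixed closed disc about $\lambda$.

The map $z\mapsto A_{11}-A_{12}(A_{22}-z)^{-1}A_{21}$ sends this disc into $\{|z-\lambda|\le C\eta^2\}$. For large $b$, it has a fixed point by Brouwer's theorem. By the Schur complement formula, that point is an eigenvalue. Finally, $C\eta^2\le\epsilon^{\alpha-o(1)}$.

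**The case $d\le N$.** Use the $d$ channels $\epsilon\operatorname{Tr}_{\mathbb Q(\lambda)/\mathbb Q}(\lambda^{t+i})$, $0\le i<d$. Fill the remaining channels with $\epsilon$ times typical independent sign sequences. The record is regular, and $K(y)$ has the companion matrix of $\lambda$ as a direct summand. ∎

### C. Proof of Theorem 2 and Corollary 1

**The size of $\Gamma$.** Let $P$ be the orthogonal projection onto $V$. Minkowski's theorem for the body $\{\|Px\|\le R,\ \|x-Px\|\le\tau\}$ gives
$$1\le\mu(\tau)\le C\tau^{-(N-k)/k}.\tag{7}$$
If $V$ contains a nonzero integer vector, then $\mu$ is bounded.

For uniformly random $V$, the event $\operatorname{dist}(m,V)\le\tau$ has probability at most $C(\tau/\|m\|)^{N-k}$. Summing over $m$ gives $\Pr(\mu(\tau)\le R)\le C\tau^{N-k}R^k$. Take $\tau=2^{-j}$ and $R=j^{-2}\tau^{-(N-k)/k}$. Borel–Cantelli and monotonicity show that $\Gamma(\tau)=\tau^{2N/k+o(1)}$ as $\tau\to0$, for almost every $V$.

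Corollary 1 follows from these estimates and Theorem 2.

**Upper bounds.** Fix $w$ and run (4). The vectors $r_t=e_t-Fe_{t-1}$ are martingale differences of norm at most $C\|B\|$. Their conditional covariance is the constant matrix
$$\begin{aligned}\Omega_0&=\tfrac14BB^\top+(\Pi-\tfrac12I)BB^\top(\Pi-\tfrac12I)^\top\\&=\tfrac12\Pi BB^\top\Pi^\top+\tfrac12(I-\Pi)BB^\top(I-\Pi)^\top.\end{aligned}$$
Since $F$ has spectral radius below one, $e_t=\sum_{j\le t}F^jr_{t-j}$ satisfies $\|e_t\|\le C\|B\|$.

By the strong law for bounded martingale differences, the averages of $r_tr_{t-j}^\top$ tend almost surely to $\Omega_0$ for $j=0$ and to zero for $j\ne0$. The averages of $r_t\varphi_{t+j}^\top$ tend to zero for every $j$. Put $\Omega=\sum_{j\ge0}F^j\Omega_0(F^j)^\top$. The geometric decay of $F^j$ gives
$$G(y)=G+\Omega,\qquad G'(y)=KG+F\Omega.$$
Because $F-K=-K\Pi$ and $\Pi F=0$, we obtain
$$K(y)-K=-\tfrac12K(\Pi B)(\Pi B)^\top(G+\Omega)^{-1}.\tag{8}$$
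If $\|e_t\|\le\delta$ and $b$ is large, then $y_t+w_t\in\mathcal A_b^N$, so $y$ is a valid record. For $k=0$ we have $\Pi=0$, and $B=\epsilon I$ proves (a).

For $k\ge1$, let $\tau=C_1\epsilon\le\frac12$ and $\mu=\mu(\tau)$. The body $\{\|Px\|\le\mu/2,\ \|x-Px\|\le\tau\}$ contains no nonzero integer point, since such a point would have norm below $\mu$. Mahler's theorem gives independent $\beta_i\in\mathbb Z^N$ with
$$\tfrac\mu2\|P\beta_i\|+\tau\|\beta_i-P\beta_i\|\le N!.$$
Set $B=\epsilon[\beta_1\ \cdots\ \beta_N]$. Then $\|B\|\le C/C_1$, so a large fixed $C_1$ ensures $\|e_t\|\le\delta$.

Since $\ker\Pi=V^\perp$, we have $\Pi=\Pi P$, and so $\|\Pi B\|\le C\epsilon/\mu$. By (8), the bias is at most $C(\epsilon/\mu(C_1\epsilon))^2$. As $\mu$ is nonincreasing, this is at most $\Gamma(C\epsilon)$ for a larger $C$.

**Lower bounds.** Let $y$ be an admissible record with bias $\Delta=\|K(y)-K\|$. Let $p$ be the real monic polynomial whose roots are the distinct unimodular eigenvalues of $K$.

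For a unit left eigenvector $v$ with such an eigenvalue $\lambda$, (1) gives $\langle(S-\lambda)v^\top y\rangle^2\le C\Delta$. Hence $\langle p(S)v^\top y\rangle\le C\|v\|\sqrt\Delta$ for all $v\in V$. If $m$ attains $\mu=\mu(\tau)$, the decomposition $m=Pm+(m-Pm)$ yields
$$\langle p(S)m^\top y\rangle\le C_2(\mu\sqrt\Delta+\tau).\tag{9}$$
To prove $\Delta\ge\Gamma(\tau)$, it suffices to show that the left side of (9) is at least $2C_2\tau$.

For dithered records, Lemma 3 gives this with $\tau=\epsilon/C$. This proves (b).

For (c), take $\tau=\epsilon^{1+\gamma}$ and $z_t=m^\top y_t/\epsilon\in\mathbb Z$. By (7) and Assumption 1,
$$|z_t|\le\sqrt N\mu/\epsilon\le Z:=\epsilon^{-2N},\qquad\langle z\rangle\ge\delta\mu/\epsilon.$$
Split time into blocks of the length $O(b)$ required by Lemma 2 with parameter $\gamma/(8N)$. The mean square of $z$ converges, so the blocks on which $z$ is not identically zero have lower density at least $\delta^2/N$.

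By Lemma 2, each such block contains a $t$ with $|p(S)z_t|>\epsilon^{\gamma/4}$. Therefore
$$\langle p(S)m^\top y\rangle\ge c\,\epsilon^{1+\gamma/4}/\sqrt b\ge2C_2\tau$$
for large $b$. ∎

### D. Proof of Theorem 3

Let $H=2^b$, $0<\gamma\le1$ and $\eta=H^{-\alpha/2-\gamma}$. We claim that, for some $L=O(b)$, all vectors $n_0,\dots,n_L\in\mathbb Z^N$ with entries bounded by $H$ and all sequences $\psi_t=v^\top n_t$ satisfy
$$\max_{t<L}|\psi_{t+1}-\lambda\psi_t|\ge\eta\max_{t\le L}|\psi_t|.\tag{10}$$

Suppose (10) fails, and normalize $\max|\psi_t|=1$. Then $\psi_t=\psi_0\lambda^t+O(L\eta)$ and $|\psi_0|\ge\frac12$.

Let $W\subseteq\mathbb R^{L+1}$ be the row space of $[n_0\ \cdots\ n_L]$. It contains $\Psi=\{\operatorname{Re}\zeta\psi:\zeta\in\mathbb C\}$. Since $\lambda$ is not real, the first two entries give $|\zeta|\le C\|\operatorname{Re}\zeta\psi\|$. In particular, $\Psi$ is a plane.

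**The case $d=\infty$.** Apply Lemma 1 to the rows, with $R=H\sqrt{L+1}$. It gives a nonzero $z=u+s\in\mathbb Z^{L+1}$ with $u\in\Psi$ and
$$\eta\|u\|+\|s\|\le C\sqrt L\,H^{-2\gamma/N}.$$
For $p=(x-\lambda)(x-\bar\lambda)$, we have $|p(S)u_t|\le C\eta\|u\|$. For large $b$, it follows that
$$|z_t|\le\eta^{-1}\le H^N,\qquad|p(S)z_t|\le H^{-\gamma/N}.$$
Choose $L$ as in Lemma 2, with $Z=H^N$ and parameter $\gamma/N^2$. That lemma gives $z=0$, a contradiction.

**The case $d<\infty$.** Take $L=d-1$. Let $\chi$ be the minimal polynomial of $\lambda$, and write $\chi(x)/(x-\lambda)=\sum_{t<d}\theta_tx^t$. Each $\theta_t$ is a monic integer polynomial in $\lambda$ of degree $d-1-t$. Hence $z\mapsto\sum_tz_t\theta_t$ is an isomorphism $\mathbb R^d\to\mathbb C^h$ that takes $\mathbb Z^d$ onto $\mathbb Z[\lambda]$.

For $j\ge2$, the polynomial $\chi(x)/(x-\sigma_j\lambda)$ vanishes at $\lambda$ and $\bar\lambda$. The isomorphism therefore takes the plane $\{(\operatorname{Re}\zeta\lambda^t)_{t<d}:\zeta\in\mathbb C\}$ onto $\mathbb C\times\{0\}$.

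The images of the rows thus have norm at most $CH$ and a $C\eta$-aligned span. Lemma 4(i) gives $\eta^2\ge cH^{-\alpha}$, which is false for large $b$. This proves (10).

**Summation.** Apply (10) to $n_t=y_t/\epsilon$. Cover $\{0,\dots,T\}$ by disjoint windows of $L+1$ consecutive indices, together with one more window ending at $T$. Each increment is used at most twice, so
$$\sum_{t<T}|\psi_{t+1}-\lambda\psi_t|^2\ge\frac{\eta^2}{2(L+1)}\sum_{t\le T}|\psi_t|^2.$$
For large $b$, the prefactor is at least $\epsilon^{\alpha+3\gamma}$. Since $\gamma$ is arbitrary, the theorem follows. ∎
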